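\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{A\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ID}{I_{\mathcal D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\Vh}{\widehat V^{\mathrm{up}}}
\newcommand{\Vt}{\widetilde V^{\mathrm{up}}}
\newcommand{\Ls}{L_{\star}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rmd}{\mathrm{d}}

\title{A First-Moment Proof of the Error Bound for Approximate \textsf{UVIP}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

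\begin{abstract}
An upper estimate of the optimal value function $\Vs$ certifies how much a
reinforcement learning policy can still be improved. The upper value iteration
procedure (\textsf{UVIP}) of Belomestny, Levin, Naumov and Samsonov computes such
an estimate from simulated transitions, and their main theorem bounds its uniform
error with high probability. We give a short elementary proof of that theorem.
The proof uses the regularity of $\Vs$ in place of that of the iterates, and it
controls all sampling errors through one expectation. The only probabilistic
results quoted are the scalar inequalities of Hoeffding and Markov. Three of the
original hypotheses become unnecessary, and all constants are explicit.
\end{abstract}

\section{Introduction}
A policy $\pi$ in Reinforcement Learning (RL) is usually scored by its value
function $V^\pi$. To know whether the score is good, one needs the gap
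$\Vs-V^\pi$, and hence an estimate of the optimal value $\Vs$ from above.
Belomestny, Levin, Naumov and Samsonov \cite{uvip} designed \textsf{UVIP} for this
purpose. Their main result, \cite[Theorem 6.1]{uvip}, splits its error into four
parts, caused by the initialization, the suboptimality of $\pi$, the sampling and
the interpolation.

The original proof runs two recursions, one for the Lipschitz constants of the
iterates and one for the $L^p$ norms of their errors. The second is fed by an
empirical process estimate, which rests on Orlicz norm bounds for sub-Gaussian
sums and on the tail form of Dudley's inequality, both quoted from
\cite{vershynin}. Tails are converted into moments, the moments are propagated by
Minkowski's inequality, and a choice of $p$ converts them back into tails.

In this paper we use one recursion, valid for every outcome of the samples. In it,
both the sampling error and the interpolation error are charged to the fixed
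function $\Vs$. We then cut the sampling error into increments and compare each
increment with a threshold. The total excess over the thresholds has mean of order
$\delta$, so Markov's inequality gives confidence $1-\delta$.

\paragraph{Contributions and Organization}
\begin{itemize}
\item We prove \cite[Theorem 6.1]{uvip} without Orlicz norms, higher moments or
Lipschitz estimates for the iterates. No theorem on suprema of random processes
is quoted: the chaining is written out, and it needs no division of the failure
probability among scales or iterations.
\item The proof does not use the Lipschitz assumptions of \cite{uvip} on the
evaluated policy and on the initial function, nor the independence of the samples
of different iterations.
\end{itemize}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:related} credits
the ideas we borrow. The algorithm is recalled in Section~\ref{sec:alg}, the
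theorem is stated in Section~\ref{sec:theory}, and Section~\ref{sec:concl} has
closing comments. The complete proof is in Appendix~\ref{sec:proofs}.

\paragraph{Notations and definitions.}
We write $\|f\|_{\mathsf U}=\sup_{u\in\mathsf U}|f(u)|$ and $u_+=\max(u,0)$. The
smallest Lipschitz constant of a map $f$ between metric spaces is $\Lip(f)$. The
inequality $|\sup f-\sup g|\le\sup|f-g|$ is used without comment.

\section{Preliminary}
\label{sec:prelim}
Consider a Markov Decision Process (MDP) with states $\X$, actions $\A$, transition
kernels $\MK^a(\cdot|x)$, bounded rewards $r^a(x)$ and discount $\gamma\in(0,1)$.
Put $\MK^aV(x)=\int V(y)\MK^a(\rmd y|x)$. The value $V^\pi(x)$ is the expected
discounted reward of the policy $\pi$ started at $x$, and $\Vs=\sup_\pi V^\pi$.
As in \cite{uvip}, we start from the Bellman equation
\begin{equation}
\label{eq:bellman}
\Vs=\mathsf T\Vs,\qquad
\mathsf TV(x)=\sup_{a\in\A}\{r^a(x)+\gamma\MK^aV(x)\}.
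\end{equation}
Since $\mathsf T$ is a $\gamma$-contraction for $\|\cdot\|_\X$, the functions
$\mathsf T^n0$ converge uniformly to $\Vs$.

We also need Hoeffding's inequality \cite[Theorem 2]{hoeffding}. If $W$ is the
centered average of $M$ i.i.d.\ random variables with values in an interval of
length $b>0$, then
\begin{equation}
\label{eq:hoeffding}
\PP(|W|>v)\le 2\exp(-2Mv^2/b^2),\qquad v\ge0.
\end{equation}

\section{Related Works}
\label{sec:related}
The closest work is \cite{uvip}, which contains the only earlier proof of the
theorem known to us. We keep its outer step, which compares one update with the
Bellman equation and sums a geometric series. Lipschitz estimates for the computed
functions also enter the analysis of a finite-horizon dual method in \cite{bs} and
of $Q$-learning on general spaces in \cite{wang}.

It is a classical principle that nonexpansive approximation preserves the Bellman
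contraction, so that only the approximation of $\Vs$ matters; see \cite{gordon},
and \cite{pal} for a Monte Carlo version. Measuring the sampling noise at the fixed
point is also standard, see e.g.\ \cite{wainwright}, as is the Lipschitz
continuity of $\Vs$ \cite{hinderer}. For the central interpolant \cite{beliakov}
of noisy data, an error bound in terms of a prescribed slope appears in
\cite[Appendix B]{hong}, and estimated slopes are studied in \cite{calliess}.
Proposition~\ref{prop:interp} is a variant in which the slope cancels. This
cancellation is what removes the Lipschitz recursion.

Chaining along dyadic nets goes back to Kolmogorov and Dudley \cite{dudley}.
Bounding a maximum by a threshold plus the sum of the excesses is a device of Lai
and Robbins \cite{lai}. Controlling a quantile by an expected excess is the idea
behind conditional value-at-risk \cite{ru}. We combine these tools, with thresholds
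that depend on the confidence level.

\section{Approximate \textsf{UVIP}}
\label{sec:alg}
Let $\rho_\X$ be a metric on $\X$. Transitions are simulated as $\psi(x,a,\xi)$,
where $\xi$ has law $P_\xi$ on a set $\Xi$. Iteration $k\ge0$ uses i.i.d.\ draws
$\xi_{k,1},\dots,\xi_{k,M_1+M_2}$ from $P_\xi$ and the states
$Y^{x,a}_{k,j}=\psi(x,a,\xi_{k,j})$. Starting from a bounded function $\Vh_0$, the
algorithm of \cite{uvip} computes, at each point $x$ of a finite design
$\X_N\subseteq\X$,
\begin{equation}
\label{eq:update}
\Vt_{k+1}(x)=\frac1{M_2}\sum_{j=M_1+1}^{M_1+M_2}\sup_{a\in\A}
\Bigl\{r^a(x)+\gamma\Bigl((\Vh_k-V^\pi)(Y^{x,a}_{k,j})
+\frac1{M_1}\sum_{\ell=1}^{M_1}V^\pi(Y^{x,a}_{k,\ell})\Bigr)\Bigr\}.
\end{equation}
It then sets $\Vh_{k+1}=I[\Vt_{k+1}]$. For $f:\X_N\to\mathbb R$ and a slope
$L\ge\Lip(f)$, the central interpolant is
$I[f]=(H^{\mathrm{low}}+H^{\mathrm{up}})/2$, where
\[
H^{\mathrm{low}}(x)=\max_{y\in\X_N}\{f(y)-L\rho_\X(x,y)\},\qquad
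H^{\mathrm{up}}(x)=\min_{y\in\X_N}\{f(y)+L\rho_\X(x,y)\}.
\]
We allow any such slope at each iteration, whether it is an a priori bound or is
computed from the data. The design may be random. Its covering radius is
$\rho(\X_N,\X)=\sup_{x\in\X}\min_{y\in\X_N}\rho_\X(x,y)$.

\section{Theoretical Results}
\label{sec:theory}
The assumptions below are numbered as in \cite{uvip}.

\begin{assum}
\label{a1}
$\X$ and $\A$ are compact metric spaces, and $\Sset=\X\times\A$ carries a metric
$\rho$ with $\rho((x,a),(x',a))=\rho_\X(x,x')$ for all $x,x',a$.
\end{assum}
\begin{assum}
\label{a2}
The map $\psi$ is measurable, and $\psi(x,a,\xi)$ has law $\MK^a(\cdot|x)$ when
$\xi\sim P_\xi$.
\end{assum}
\begin{assum}
\label{a3}
$\|r^a\|_\X\le R_{\max}$ for every $a\in\A$.
\end{assum}
\begin{assum}
\label{a4}
There are $L_{\max}>0$ and $L_\psi\in(0,1]$ with $\Lip(r^a)\le L_{\max}$ and
$\Lip(\psi(\cdot,\cdot,\xi))\le L_\psi$ for every $a\in\A$ and $\xi\in\Xi$.
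\end{assum}

Let $\D$ be the diameter of $(\Sset,\rho)$, and let $\mathcal N(u)$ be the least
number of closed balls of radius $u$ that cover it. Define
\[
\ID=\int_0^{\D}\sqrt{\log\mathcal N(u)}\,\rmd u,\qquad
\Ls=\frac{L_{\max}}{1-\gamma L_\psi}.
\]

\begin{thm}
\label{th:main}
Assume A\ref{a1}--A\ref{a4}, and fix $k\in\mathbb N$ and $\delta\in(0,1)$. On an
event of probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\begin{split}
\|\Vh_k-\Vs\|_\X\le{}&\gamma^k\|\Vh_0-\Vs\|_\X
+\frac{2\gamma}{1-\gamma}\|V^\pi-\Vs\|_\X\\
&+\frac{6\gamma\Ls}{1-\gamma}\cdot\frac{6\ID+\D\sqrt{\log(1/\delta)}}{\sqrt{M_1}}
+\frac{2\Ls}{1-\gamma}\,\rho(\X_N,\X).
\end{split}
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

Theorem 6.1 of \cite{uvip} bounds the error by the same four terms, up to a factor
depending on $\gamma,L_{\max},L_\psi,L_\pi,L_0,R_{\max}$. It assumes in addition
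that $\Lip(V^\pi\circ\psi(\cdot,\cdot,\xi))\le L_\pi$, that $\Lip(\Vh_0)\le L_0$,
and that different iterations use independent samples. It therefore follows from
Theorem~\ref{th:main}, whose constants involve only $\gamma$ and $\Ls$.
Theorem~\ref{th:main} also covers a discontinuous $V^\pi$ and the reuse of one
sample in all iterations. The explicit constants in the appendix of \cite{uvip}
are recovered in Remark~\ref{rem:constants}.

\section{Conclusion and Future Work}
\label{sec:concl}
The error bound for approximate \textsf{UVIP} follows from the Lipschitz continuity
of $\Vs$, a deterministic recursion and a first-moment estimate. We have not
treated the variance bound \cite[Theorem 6.2]{uvip}. Its proof uses the regularity
of the iterates a second time, and it would be interesting to know whether that use
can be avoided too.

\appendix
\section{Proof of the Main Results}
\label{sec:proofs}
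Assumptions A\ref{a1}--A\ref{a4} are in force. We may suppose that $\ID<\infty$,
since otherwise \eqref{eq:main} is trivial. Then $\D$ and all $\mathcal N(u)$,
$u>0$, are finite. The first proposition bounds the sampling error by a constant
plus a remainder of small mean.

\begin{prop}
\label{prop:noise}
Let $V:\X\to\mathbb R$ be $\Lambda$-Lipschitz with $\Lambda>0$, let
$\xi_1,\dots,\xi_M$ be i.i.d.\ with law $P_\xi$, and put
\[
Z(t)=\frac1M\sum_{\ell=1}^MV(\psi(t,\xi_\ell))-\E V(\psi(t,\xi_1)),\qquad t\in\Sset.
\]
For each $\delta\in(0,1)$ there is a random variable $R\ge0$ with $\E R\le2\delta$
such that
\[
\|Z\|_\Sset\le\frac{6\Lambda}{\sqrt M}\Bigl(\ID+\D\sqrt{\log(1/\delta)}+\D R\Bigr).
\]
\end{prop}
\begin{proof}
If $\D=0$, there is only one state and $Z=0$. Otherwise, for $n\ge0$ let
$\varepsilon_n=2^{-n}\D$ and let $\Sset_n$ be an $\varepsilon_n$-net of $\Sset$ with
$\mathcal N(\varepsilon_n)$ points. Put $W_0=Z$ on $\Sset_0$. For $n\ge1$, give each
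$t\in\Sset_n$ a parent $t'\in\Sset_{n-1}$ with $\rho(t,t')\le2\varepsilon_n$, and put
$W_n(t)=Z(t)-Z(t')$. At any net point, $Z$ is the sum of these increments along
the line of ancestors. The net points are dense and $Z$ is continuous, so
\begin{equation}
\label{eq:chain}
\|Z\|_\Sset\le\sum_{n\ge0}\max_{t\in\Sset_n}|W_n(t)|.
\end{equation}

Each $W_n(t)$ is a centered average of $M$ i.i.d.\ variables with values in an
interval of length $4\Lambda\varepsilon_n$. For $n\ge1$ this holds because
$L_\psi\le1$, and for $n=0$ because $\X$ has diameter at most $\D$. With
$\sigma_n=3\Lambda\varepsilon_n/\sqrt M$, inequality \eqref{eq:hoeffding} gives
$\PP(|W_n(t)|>\sigma_ns)\le2e^{-s^2}$ for $s\ge0$. Define the threshold and the
total excess at level $n$ by
\[
\tau_n=\sqrt{\log(|\Sset_n|/\delta)},\qquad
R_n=\sum_{t\in\Sset_n}\bigl(|W_n(t)|/\sigma_n-\tau_n\bigr)_+.
\]
The $n$th term of \eqref{eq:chain} is at most $\sigma_n(\tau_n+R_n)$, and
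\[
\E R_n\le|\Sset_n|\int_0^\infty2e^{-(\tau_n+s)^2}\,\rmd s
\le2\delta\int_0^\infty e^{-s^2}\,\rmd s\le2\delta.
\]
Hence $R=\sum_{n\ge0}2^{-n-1}R_n$ satisfies $\E R\le2\delta$. As $\mathcal N$ is
nonincreasing, $\varepsilon_n\sqrt{\log|\Sset_n|}\le
2\int_{\varepsilon_{n+1}}^{\varepsilon_n}\sqrt{\log\mathcal N(u)}\,\rmd u$. Summing
over $n$ gives
\[
\sum_{n\ge0}\varepsilon_n(\tau_n+R_n)\le2\ID+2\D\sqrt{\log(1/\delta)}+2\D R,
\]
and multiplication by $3\Lambda/\sqrt M$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof-main}
If $\Lip(V)\le\Ls$, then A\ref{a1}, A\ref{a2} and A\ref{a4} give
$\Lip(\mathsf TV)\le L_{\max}+\gamma L_\psi\Ls=\Ls$. Therefore
$\Vs=\lim_n\mathsf T^n0$ is $\Ls$-Lipschitz.

Write $e_i=\|\Vh_i-\Vs\|_\X$ and $\Delta=\|V^\pi-\Vs\|_\X$, and let
\[
Z_i(x,a)=\frac1{M_1}\sum_{\ell=1}^{M_1}\Vs(Y^{x,a}_{i,\ell})-\MK^a\Vs(x).
\]
In formula \eqref{eq:update} for $\Vt_{i+1}$, replace $\Vh_i$ and both occurrences
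of $V^\pi$ by $\Vs$. The expression in braces changes by at most
$\gamma(e_i+2\Delta)$ and becomes $r^a(x)+\gamma\MK^a\Vs(x)+\gamma Z_i(x,a)$. By
\eqref{eq:bellman}, it follows that
$|\Vt_{i+1}-\Vs|\le\gamma(e_i+2\Delta+\|Z_i\|_\Sset)$ on $\X_N$. Interpolation adds
at most $2\Ls\rho(\X_N,\X)$, by Proposition~\ref{prop:interp} below. So, for every
outcome of the samples,
\begin{equation}
\label{eq:rec}
e_{i+1}\le\gamma e_i+2\gamma\Delta+\gamma\|Z_i\|_\Sset+2\Ls\rho(\X_N,\X).
\end{equation}
Apply Proposition~\ref{prop:noise} with $V=\Vs$ to each $Z_i$, call the remainder
$R^{(i)}$, and iterate \eqref{eq:rec}:
\[
e_k\le\gamma^ke_0+\frac{2\gamma\Delta+2\Ls\rho(\X_N,\X)}{1-\gamma}
+\frac{6\gamma\Ls}{1-\gamma}\cdot
\frac{\ID+\D\sqrt{\log(1/\delta)}+\D\overline R}{\sqrt{M_1}},
\]
where $\overline R=(1-\gamma)\sum_{i=0}^{k-1}\gamma^{k-1-i}R^{(i)}$. Since
$\E\overline R\le2\delta$, Markov's inequality gives $\overline R\le2$ with
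probability at least $1-\delta$. Finally, $\mathcal N(u)\ge2$ for $u<\D/2$, so
$\ID\ge\frac12\D\sqrt{\log2}$ and $2\D\le5\ID$. This proves \eqref{eq:main}. \qed

\subsection{Auxiliary results}
\begin{prop}
\label{prop:interp}
Let $g:\X\to\mathbb R$ be $\Lambda$-Lipschitz, and let $f:\X_N\to\mathbb R$ satisfy
$|f-g|\le\eta$ on $\X_N$. For every slope $L\ge\Lip(f)$,
\[
\|I[f]-g\|_\X\le\eta+2\Lambda\rho(\X_N,\X).
\]
\end{prop}
\begin{proof}
Fix $x\in\X$, let $z$ be a nearest design point, and put $d=\rho_\X(x,z)$. For
$y\in\X_N$, we can pass from $f(y)$ to $g(z)$ through either $f(z)$ or $g(y)$. Thus
\[
f(y)-g(z)-\eta\le\min(L,\Lambda)\,\rho_\X(y,z)\le L(\rho_\X(x,y)-d)+2\Lambda d,
\]
because $\rho_\X(y,z)\le(\rho_\X(x,y)-d)+2d$ and both summands are nonnegative.
Consequently
\[
H^{\mathrm{low}}(x)\le g(z)+\eta-Ld+2\Lambda d,\qquad
H^{\mathrm{up}}(x)\le f(z)+Ld\le g(z)+\eta+Ld.
\]
The slope cancels in the average:
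$I[f](x)\le g(z)+\eta+\Lambda d\le g(x)+\eta+2\Lambda d$. The lower bound follows
by applying this to $-f$ and $-g$, since $I[-f]=-I[f]$.
\end{proof}

The proof of Theorem~\ref{th:main} is now complete. It does not use the two
remarks that follow.

\begin{rem}[Constants in terms of $L_\pi$]
\label{rem:constants}
Suppose that $\Lip(V^\pi\circ\psi(\cdot,\cdot,\xi))\le L_\pi$, and define $Z_i$ with
$V^\pi$ in place of $\Vs$. Then \eqref{eq:rec} still holds, because
$|\Vh_i-V^\pi|\le e_i+\Delta$ and $|\MK^aV^\pi-\MK^a\Vs|\le\Delta$. The proof of
Proposition~\ref{prop:noise} applies with
$\sigma_0=2R_{\max}/((1-\gamma)\sqrt{M_1})$ and
$\sigma_n=3L_\pi\varepsilon_n/\sqrt{M_1}$ for $n\ge1$. Markov's inequality for the
discounted sum of the variables $\sum_n\sigma_nR_n$ then replaces the third term of
\eqref{eq:main} by
\[
\frac{\gamma}{1-\gamma}\sum_{n\ge0}\sigma_n(\tau_n+2)\le
\frac{\gamma}{(1-\gamma)\sqrt{M_1}}\Bigl[6L_\pi\ID+
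\Bigl(3L_\pi\D+\frac{2R_{\max}}{1-\gamma}\Bigr)\bigl(2+\sqrt{\log(1/\delta)}\bigr)\Bigr].
\]
Moreover, $\Ls$ is smaller than the interpolation constant
$L_V=(L_{\max}+2\gamma L_\pi)/(1-\gamma L_\psi)+L_0$ of \cite{uvip}. For
$\delta\le1/2$ this gives the explicit estimate of \cite[Section A.1]{uvip}, up to
an absolute factor. The choice $2\le p\asymp\log(1/\delta)$ made there also
requires $\delta$ to stay away from $1$.
\end{rem}

\begin{rem}[The entropy estimate cannot be bypassed]
Let $\mathsf K$ be a compact metric space of diameter $1$, and let
$F:\mathsf K\times\Xi\to[0,1]$ be measurable and $1$-Lipschitz in its first argument.
Take one action and $\X=\mathsf K\sqcup[0,1]$, with distance $1$ between any two
points of different parts. A state $s\in\mathsf K$ earns $0$ and moves to
$F(s,\xi)$. A state $y\in[0,1]$ earns $(1-\gamma)y$ and stays fixed, so $\Vs(y)=y$.
With $\Vh_0=V^\pi=\Vs$, the hypotheses of \cite{uvip} hold with all Lipschitz
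constants and $R_{\max}$ equal to $1$. At design points $s\in\mathsf K$,
\[
\Vh_1(s)-\Vs(s)=\gamma\Bigl(\frac1{M_1}\sum_{\ell=1}^{M_1}F(s,\xi_{0,\ell})-\E F(s,\xi)\Bigr).
\]
Letting the design increase to a dense set shows that the theorem contains Dudley's
entropy bound for bounded Lipschitz empirical processes. Every proof must therefore
quote or establish an estimate of this kind, as Proposition~\ref{prop:noise} does.
\end{rem}

\end{document}
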